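\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Communicating Every List Over a Noisy Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter holds $K$ of $M$ messages, a receiver outputs $L$ of them after $n$ uses of a channel of capacity $C$, and the two lists must share at least $T$ messages. Ko\c{c}ak and Erkip gave necessary and sufficient conditions for vanishing average error which agree for $T=1$ but leave a gap in general. We close the gap with an explicit rate $R$ whose threshold is $R=C$, and then determine the cost of serving every list of the transmitter. Let $\kappa$ be the exponential growth rate of $\min\{K,M-K\}$. If the input alphabet is finite, $M$ grows at most exponentially, and a blind guess succeeds with vanishing probability, then the threshold for vanishing maximal error is $R+\kappa=C$. If in addition the channel is discrete memoryless and $C-\kappa<R<C$, then the smallest possible fraction of lists with error probability above a fixed $\eps\in(0,1)$ is $\exp(-e^{n(C-R)+o(n)})$. For such channels both ends of this range are located to second order.
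\end{abstract}

\section{Introduction}

In ordinary channel coding it hardly matters whether the error probability is averaged or maximized over the messages, because the worst messages can be discarded. The same holds for list decoding \cite{elias}, whose limits are known to second order for memoryless channels \cite{tan} and to first order for general channels \cite{somekh}.

Ko\c{c}ak and Erkip \cite{ke} placed a list at both terminals. The transmitter holds $K$ of $M$ messages, the receiver outputs $L$, and the lists must overlap in at least $T$ messages. Let $p$ be the probability that a blind guess achieves this. They proved that the average error can vanish if $\lim\frac1n\log\frac1p<C$. Their converse matches this for $T=1$. For $T>1$ their rate bounds differ by $\lim\frac Tn\log\frac KT$, which is positive whenever $T$ is bounded and $K$ is exponentially large.

The model is an instance of lossy joint source-channel coding, and the closest general result is the list-code converse of Kostina and Verd\'u \cite[Theorem 4]{kv}; see \cite{ef} for recent one-shot bounds. Their method suffices to close the gap for the average error, as we show in Theorem \ref{thm:avg}. An average guarantee is, however, of limited use in this model. In one application proposed in \cite{ke}, the transmitter's list is the set of free resource blocks of a network. The code designer does not choose this set, so badly served lists cannot be discarded.

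In this paper we determine when every list can be served, and how many lists must be given up otherwise. Put $K_*=\min\{K,M-K\}$, and suppose that the input alphabet is finite, $\log M=O(n)$, and $p\to0$ at most exponentially fast. Our main result, Theorem \ref{thm:max}, together with random coding, shows that serving every list is as hard as sending one of $K_*/p$ ordinary messages over the same channel. The equivalence holds up to a factor polynomial in $n$ and a vanishing change in the error probability, and the channel may have arbitrary memory. Theorem \ref{thm:frac} treats channels that carry between $1/p$ and $K_*/p$ messages. For discrete memoryless channels it gives the exact double exponent of the fraction of badly served lists.

Two standard arguments fall short of these converses. First, random coding with slightly more than $1/p$ messages works for any prior on the transmitter's list. So a converse that fixes a prior, as in \cite{ke,kv}, cannot produce the factor $K_*$. Second, the outputs of a decoder that serves every list form a lottery design (see \cite{sid}). But a lower bound on the size of that design only constrains the number of channel outputs, which for a noisy channel can be exponentially larger than $e^{nC}$. We instead construct, from the decoder, one list that is badly served by all channel inputs at once. The construction draws on discrepancy theory: partial coloring \cite{lm}, rounding that preserves concentration \cite{bansal}, and the second-order analysis of a smoothed maximum \cite{pv}. The new step is Proposition \ref{prop:sparse}, where the number of unrounded coordinates is governed by a bound on likelihood ratios and depends only logarithmically on the number of constraints.

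\subsection{Notation}
\begin{itemize}
\item Logarithms are natural, and $0\log0=0$.
\item $[M]=\{1,\ldots,M\}$, and $\binom{[M]}{k}$ is the family of its $k$-subsets. The letter $\Lambda$ denotes a $K$-subset and $\ell$ an $L$-subset.
\item For $\bu\in[0,1]^M$ we write $\bu(\ell)=\sum_{i\in\ell}u_i$. A coordinate is \emph{fractional} if it lies in $(0,1)$.
\item $a\asymp b$ means that $a/b$ lies between two positive absolute constants.
\end{itemize}

\section{Problem Definition}

The channel has input alphabet $\mathcal X$, output alphabet $\mathcal Y$ and transition probabilities $\mathcal W(y^n|x^n)$. It need not be memoryless. Let $N(\eps)$ be the largest number of messages in a classical code of length $n$ with maximal error probability at most $\eps$. The Shannon capacity $C$ is the supremum of $\liminf\frac1n\log N(\eps_n)$ over sequences $\eps_n\to0$. The parameters $M,K,L,T$ are functions of $n$. To exclude trivial cases we assume $1\le T\le\min\{K,L\}$ and $K,L<M$.

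\begin{definition}[\cite{ke}]
An $(M,K,L,T,n)$ \emph{list encoding/decoding (LED) code} is a pair of maps $f:\binom{[M]}K\to\mathcal X^n$ and $g:\mathcal Y^n\to\binom{[M]}L$. With $\cB(\Lambda)=\{\ell:|\ell\cap\Lambda|\ge T\}$, its error probability at $\Lambda$ is
\[
\lambda_\Lambda=\Pr\{g(Y^n)\notin\cB(\Lambda)\mid X^n=f(\Lambda)\}.
\]
\end{definition}

\begin{definition}
The mean and the maximum of $\lambda_\Lambda$ over $\Lambda$ are denoted by $\lambda_{avg}$ and $\lambda_{max}$. A list $\Lambda$ is \emph{$\eps$-unserved} if $\lambda_\Lambda>\eps$. The smallest fraction of $\eps$-unserved lists among all $(M,K,L,T,n)$ codes is denoted by $\beta(\eps)$.
\end{definition}

\begin{definition}
A family of LED codes is \emph{feasible} if $\lambda_{avg}\to0$, and \emph{uniformly feasible} if $\lambda_{max}\to0$, as $n\to\infty$.
\end{definition}

A blind guess succeeds with probability
\[
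p=\sum_{i=T}^{\min\{K,L\}}\binom Ki\binom{M-K}{L-i}\Big/\binom ML .
\]
By double counting, $p$ is also the fraction of lists $\Lambda$ for which a fixed $\ell$ lies in $\cB(\Lambda)$.

A pair $(\Lambda,\ell)$ cuts $[M]$ into four cells. Their sizes when the overlap is $T$, and their mean sizes under a blind guess, are
\begin{align*}
(t_1,t_2,t_3,t_4)&=(T,\;K-T,\;L-T,\;M-K-L+T),\\
(m_1,m_2,m_3,m_4)&=\tfrac1M\big(KL,\;K(M-L),\;(M-K)L,\;(M-K)(M-L)\big).
\end{align*}
Put $d=T-KL/M$ and $m=\min_jm_j$. Then $t_j=m_j+d$ for $j=1,4$, and $t_j=m_j-d$ for $j=2,3$.

\begin{definition}
The \emph{overlap exponent} is $E=\sum_{j=1}^4t_j\log(t_j/m_j)$ if $d>0$, and $E=0$ otherwise.
\end{definition}

Proposition \ref{prop:hyp} in the Appendix shows that, for an absolute constant $c_0$ and all parameters,
\begin{equation}\label{eq:pE}
\left|\log(1/p)-E\right|\le3\log(1+E)+c_0 .
\end{equation}
In particular, $p\to0$ if and only if $E\to\infty$.

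\section{Necessary and Sufficient Conditions at Finite Block Length}

Throughout this section $n$ is fixed and no product structure is used, so the results hold for a single use of an arbitrary channel. Lower bounds on $N(\cdot)$ are trivial when it is infinite, and we disregard that case. Theorem \ref{thm:ach} records what the random construction of \cite{ke} yields, and Theorem \ref{thm:avg} follows the method of \cite{kv}. Theorems \ref{thm:max} and \ref{thm:frac} are the main results.

\begin{theorem}[Sufficient condition]\label{thm:ach}
Suppose there is a classical code with $N$ messages and maximal error at most $\eps$. Then $\beta(\eps)\le e^{-pN}$. Hence some LED code has $\lambda_{avg}\le\eps+e^{-pN}$, and if $pN>K_*\log M$ then some LED code has $\lambda_{max}\le\eps$.
\end{theorem}

\begin{proof}
Draw $\ell_1,\ldots,\ell_N$ independently and uniformly. The transmitter uses the classical code to send an index $i$ with $\ell_i\in\cB(\Lambda)$, or an arbitrary index if there is none. The receiver outputs the list with the decoded index. A list $\Lambda$ can be $\eps$-unserved only if no suitable index exists, which has probability $(1-p)^N\le e^{-pN}$. So for some draw at most this fraction is unserved. If $pN>K_*\log M$, the fraction is below $M^{-K_*}\le1/\binom MK$ and must be zero.
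\end{proof}

\begin{theorem}[Necessary condition for the average error]\label{thm:avg}
Let $\eps\ge0$, $\delta>0$ and $\eps+2\delta<1$. If some LED code has $\lambda_{avg}\le\eps$, then $N(\eps+2\delta)\ge\delta^2/p$. In all cases,
\[
1-\beta(\eps)\le p\,N(\eps+2\delta)/\delta^2 .
\]
\end{theorem}

\begin{proof}
Take any LED code and apply Proposition \ref{prop:clip} with $\eps'=\eps+2\delta$ and $A=N(\eps')/\delta$. We obtain a distribution $Q$ on $\binom{[M]}L$ such that
\[
\lambda_\Lambda\ge\eps+\delta-A\,Q(\cB(\Lambda))\qquad\text{for all }\Lambda .
\]
The mean of $Q(\cB(\Lambda))$ over $\Lambda$ is $p$. Thus $\lambda_{avg}\le\eps$ forces $Ap\ge\delta$, which is the first claim. Also, $\lambda_\Lambda\le\eps$ forces $AQ(\cB(\Lambda))\ge\delta$, so Markov's inequality gives the second claim.
\end{proof}

\begin{theorem}[Necessary condition for the maximal error]\label{thm:max}
There is an absolute constant $h_0$ with the following property. Suppose an LED code with set of codewords $\Omega$ has $\lambda_{max}\le\eps$. Let
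\[
h\ge\max\{h_0,\,E,\,\log|\Omega|\},\qquad \eps'=\eps+e^{-E}+\frac{11}h,
\]
and assume $\eps'<1$. Then
\[
N(\eps')\ \ge\ \frac{K_*\,e^{E}}{h^{19}} .
\]
\end{theorem}

\begin{proof}
We take $h_0\ge1000$. Since $\eps'<1$, we have $E>0$ and so $d>0$. Replacing both lists by their complements turns the code into one with parameters $(M,M-K,M-L,t_4,n)$. This preserves the error probabilities as well as $d$, $E$, $p$ and $K_*$. We may therefore assume $L\le M/2$.

\emph{Reduction:} Put $A=K_*e^E/h^{18}$. Proposition \ref{prop:clip} supplies a distribution $Q$ and weights $0\le V(\ell|x)\le AQ(\ell)$ with $\sum_\ell V(\ell|x)\le1$. We will find a list $\Lambda$ such that
\begin{equation}\label{eq:goal}
V(\cB(\Lambda)|x)\le e^{-E}+10/h\qquad\text{for every }x\in\Omega .
\end{equation}
Inserting this list in (\ref{eq:clip}) gives $\eps\ge\eps+1/h-N(\eps')/A$, which is the theorem.

Suppose first that $K_*<2h^{12}$. By (\ref{eq:pE}), $Ap\le2e^{c_0}(1+h)^3h^{-6}\le1/h$ if $h_0$ is large enough. Some $\Lambda$ has $Q(\cB(\Lambda))\le p$, and it satisfies (\ref{eq:goal}). From now on $K_*\ge2h^{12}$.

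\emph{Likelihood Ratios:} Let $\eta=h^{-2}$ and $\rho_j=\eta+(1-\eta)t_j/m_j$. Then $\rho_1,\rho_4>1$ and $\eta\le\rho_2,\rho_3<1$. For $\bu\in[0,1]^M$ define
\[
Z_\ell(\bu)=\prod_{i\in\ell}\big(u_i\rho_1+(1-u_i)\rho_3\big)\prod_{i\notin\ell}\big(u_i\rho_2+(1-u_i)\rho_4\big).
\]
We have $L\rho_1+(M-L)\rho_2=L\rho_3+(M-L)\rho_4=M$. So if all coordinates of $\bu$ are equal, the $M$ factors have arithmetic mean one, and
\begin{equation}\label{eq:amgm}
Z_\ell(\bu)\le1\qquad\text{for constant vectors }\bu .
\end{equation}
Put $w_0=\log(\rho_4/\rho_2)$ and $w=w_0+\log(\rho_1/\rho_3)$, which are both positive. Suppose $\sum_iu_i=K+J$ for a real number $J$. We use concavity of the logarithm, first in each factor of $Z_\ell$ and then in each $\rho_j$ with $t_j>0$, to get
\begin{align}
\log Z_\ell(\bu)&\ge\sum_jt_j\log\rho_j+w\,(\bu(\ell)-T)-w_0J\nonumber\\
&\ge(1-\eta)E+w\,(\bu(\ell)-T)-w_0J.\label{eq:logZ}
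\end{align}

\emph{Choice of Parameters:} We claim that
\begin{equation}\label{eq:weights}
d\le4h\sqrt{K_*},\qquad w_0\le\frac{4h^2d}{K_*},\qquad wd\le64h^4 .
\end{equation}
By (\ref{eq:dev}) in the Appendix, $d\le2h(1+\sqrt m)$. As $m\le K_*$, the first bound follows. Next,
\[
|\log\rho_j|\le\frac{|\rho_j-1|}{\min\{1,\rho_j\}}\le\frac{h^2d}{m_j}.
\]
Since $L\le M/2$, we have $m_2,m_4\ge K_*/2$, and the second bound follows. If $m\ge1$, then $d\le4h\sqrt m$ and $wd\le4h^2d^2/m\le64h^4$. If $m<1$, then $d\le4h$ and we bound $w$ directly. For $j=2,3$ we have $|\log\rho_j|\le2\log h\le2h$. For $j=1,4$ the number $t_j$ is a positive integer, so (\ref{eq:hell}) gives $\log\rho_j\le\log(t_j/m_j)\le1+E\le2h$. Hence $wd\le32h^2$ in this case, and (\ref{eq:weights}) is proved.

Now set
\[
F=\frac{K_*}{h^{10}},\qquad\gamma=\min\{1,2h^2w\},\qquad J=\gamma F+\sqrt F,\qquad\tau=\frac1{hw}.
\]
Then $F\ge2h^2$ and $J\le2F\le M-K$. By (\ref{eq:weights}),
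\[
w_0J\le\frac{4h^2}{K_*}\Big(2h^2\,wd\,F+d\sqrt F\Big)\le\frac{512+16}{h^2}\le\frac1h .
\]
Since also $\eta E\le1/h$, (\ref{eq:logZ}) shows that for every $\bu$ with coordinate sum $K+J$,
\begin{equation}\label{eq:thr}
\bu(\ell)\ge T-\tau\quad\Longrightarrow\quad\log Z_\ell(\bu)\ge E-3/h .
\end{equation}

\emph{Fractional List:} Apply Proposition \ref{prop:sparse} with $s=h^{-1}e^{-E+5/h}$ and with $\bu^0$ the constant vector of sum $K+J$. This is permitted by (\ref{eq:amgm}). We obtain a vector $\bu$ of sum $K+J$ whose number of fractional coordinates is at most
\[
h^2+\frac{h^9As}4=h^2+\frac{e^{5/h}}4F\le F .
\]
If $\bu(\ell)\ge T-\tau$, then (\ref{eq:thr}) and $2\eta E\le2/h$ give $sZ_\ell(\bu)^{1-2\eta}\ge1/h$. In the notation of Proposition \ref{prop:sparse}, this means $z_\ell(\bu)\ge1/(h+1)$. So by (\ref{eq:sparse}), for every $x\in\Omega$,
\begin{align}
V\big(\{\ell:\bu(\ell)\ge T-\tau\}\,\big|\,x\big)&\le(h+1)(s+2\eta)\nonumber\\
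&=\Big(1+\frac1h\Big)\Big(e^{-E+5/h}+\frac2h\Big)\le e^{-E}+\frac9h .\label{eq:fraclist}
\end{align}

\emph{Rounding:} Form a random set $\mathcal A\subseteq[M]$ that contains every $i$ with $u_i=1$, no $i$ with $u_i=0$, and each remaining $i$ independently with probability $(1-\gamma)u_i$. Its size has mean at least $K+J-\gamma F=K+\sqrt F$ and variance at most $F/4$. By Chebyshev's inequality, $|\mathcal A|\ge K$ with probability at least $3/4$.

Call $\ell$ \emph{inflated} if $|\mathcal A\cap\ell|>\bu(\ell)+\tau$. If $\gamma=1$, no list is inflated. Otherwise $\gamma\tau=2h$. Fix $\ell$, let $\sigma$ be the sum of the fractional coordinates in $\ell$, and let $S$ be the number of them that are selected. Since $(e^\gamma-1)(1-\gamma)\le\gamma$,
\[
\mathbb E\,e^{\gamma S}\le\exp\big((e^\gamma-1)(1-\gamma)\sigma\big)\le e^{\gamma\sigma}.
\]
Thus $\ell$ is inflated with probability $\Pr\{S>\sigma+\tau\}\le e^{-2h}$. By Markov's inequality and a union bound, the probability that the inflated lists have $V(\cdot|x)$-weight above $1/h$ for some $x$ is at most $|\Omega|he^{-2h}\le he^{-h}<1/2$.

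We can therefore fix $\mathcal A$ with $|\mathcal A|\ge K$ for which the inflated lists have weight at most $1/h$ for every $x$. Let $\Lambda$ be any $K$-subset of $\mathcal A$. Each $\ell\in\cB(\Lambda)$ is inflated or has $\bu(\ell)\ge T-\tau$. Together with (\ref{eq:fraclist}), this proves (\ref{eq:goal}).
\end{proof}

\begin{theorem}[Necessary fraction of unserved lists]\label{thm:frac}
Let $\mathcal X$ be finite, let $h\ge\max\{h_0,\,E,\,n\log|\mathcal X|+\log(M+1)\}$, and assume $\eps'=\eps+e^{-E}+11/h<1$. If $N(\eps')<K_*e^E/h^{19}$, then $\beta(\eps)>0$ and
\[
\log\frac1{\beta(\eps)}\le\max\big\{1,\ 2h^{20}N(\eps')e^{-E}\big\}.
\]
\end{theorem}

\begin{proof}
Let $(f,g)$ attain $\beta=\beta(\eps)$. Theorem \ref{thm:max} gives $\beta>0$, and we may assume $\beta\le1/e$. We repair the code with a few permutations, in the manner of the derandomization arguments of Ahlswede \cite{ahl} and Newman \cite{newman}.

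\emph{Code Generation:} Put $b=\log\binom MK$, so that $b\le\min\{M,K_*h\}$. Let
\[
G=\left\lfloor\frac b{\log(1/\beta)}\right\rfloor+1\le M+1 .
\]
Draw independent uniform permutations $\psi_1,\ldots,\psi_G$ of $[M]$. For a fixed $\Lambda$, all the lists $\psi_i(\Lambda)$ are $\eps$-unserved with probability $\beta^G<e^{-b}$. So we can fix the permutations in such a way that each $\Lambda$ has an index $i$ with $\lambda_{\psi_i(\Lambda)}\le\eps$.

\emph{Encoding and Decoding:} Add to the channel a noiseless link carrying one symbol of $[G]$. The transmitter sends such an index $i$ over the link and $f(\psi_i(\Lambda))$ over the channel. The receiver outputs $\psi_i^{-1}(g(y^n))$.

\emph{Error Analysis:} The new code has $\lambda_{max}\le\eps$ and at most $G|\mathcal X|^n\le e^h$ codewords. A classical code for the enlarged channel splits, according to the link symbol, into at most $G$ codes for the original channel with no larger maximal error. Theorem \ref{thm:max} therefore gives
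\[
G\,N(\eps')\ge K_*e^E/h^{19}.
\]
By hypothesis this forces $G\ge2$, and hence $G\le2b/\log(1/\beta)$. We conclude that
\[
\log(1/\beta)\le2K_*h/G\le2h^{20}N(\eps')e^{-E}.\qedhere
\]
\end{proof}

\begin{remark}
Some dependence on $|\Omega|$ is unavoidable in Theorem \ref{thm:max}. Consider the channel whose input is $\Lambda$ and whose output is a uniform element of $\cB(\Lambda)$. It admits $\lambda_{max}=0$. Its transition probabilities are at most $1/p$ times the uniform distribution, so $N(\eps)\le1/((1-\eps)p)$, with no factor $K_*$.
\end{remark}

\section{Uniform Feasibility, Rate and Capacity}

We now let $n$ grow. Whenever one of the following limits appears in a statement, it is assumed to exist.

\begin{definition}
The \emph{rate} and the \emph{list exponent} of a family of LED codes are
\[
R=\lim_{n\to\infty}\frac En,\qquad\kappa=\lim_{n\to\infty}\frac1n\log K_* .
\]
\end{definition}

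By (\ref{eq:pE}), $R$ is also the limit of $\frac1n\log\frac1p$.

\begin{corollary}\label{cor:avg}
For any channel, a feasible family exists if $R<C$, and none exists if $R>C$.
\end{corollary}

\begin{proof}
If $R<C$, there are $\eps_n\to0$ with $pN(\eps_n)\to\infty$, and Theorem \ref{thm:ach} applies. Conversely, for a feasible family Theorem \ref{thm:avg} with $\delta=1/n$ gives $N(\lambda_{avg}+2/n)\ge1/(n^2p)$ for large $n$. Hence $C\ge R$.
\end{proof}

\begin{remark}\label{rem:rate}
The rate used in \cite{ke} is $\mathcal R=\lim\frac Tn\log\frac{MT}{KL}$, which comes from the first of the four terms of $E$. Suppose $K,L\le M/3$ and $d>0$. Then the second and third terms lie in $[-d,0]$ and the fourth lies in $[0,2d]$, so $|E-T\log\frac{MT}{KL}|\le2T$. Consequently $R=\max\{\mathcal R,0\}$ whenever $K,L\le M/3$ and $T=o(n)$. In that range the gap term can be deleted from the converse of \cite{ke}.
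\end{remark}

\begin{corollary}\label{cor:max}
Let $\mathcal X$ be finite, $\log M=O(n)$ and $p\to0$. A uniformly feasible family exists if $R+\kappa<C$, and none exists if $R+\kappa>C$.
\end{corollary}

\begin{proof}
If $R+\kappa<C$, there are $\eps_n\to0$ with $pN(\eps_n)>K_*\log M$ for large $n$, and Theorem \ref{thm:ach} applies.

Conversely, take a uniformly feasible family. Corollary \ref{cor:avg} gives $R\le C\le\log|\mathcal X|$. So Theorem \ref{thm:max} applies for large $n$ with $h=n(1+\log|\mathcal X|)$ and $\eps=\lambda_{max}$. Since $E\to\infty$, we have $\eps'\to0$, while $\liminf\frac1n\log N(\eps')\ge R+\kappa$. Hence $C\ge R+\kappa$.
\end{proof}

\begin{remark}
Let $T$ be fixed and $KL=o(M)$ in Corollary \ref{cor:max}. By Remark \ref{rem:rate}, the quantity to compare with $e^{nC}$ is $(M/KL)^T$ for feasibility, and $K(M/KL)^T$ for uniform feasibility. It was observed in \cite{ke} that for $T=1$ only the product $KL$ matters. This remains true for every fixed $T$ under the average criterion, and fails under the maximal one.

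The hypothesis $p\to0$ cannot simply be dropped. If $L=M/2$ and $T\le K/2$, a list and its complement together serve every $\Lambda$. One bit then suffices, however large $\kappa$ is.
\end{remark}

For a discrete memoryless channel (DMC) and fixed $\eps\in(0,1)$, the second-order coding theorem \cite{strassen,hayashi,ppv} states that
\begin{equation}\label{eq:second}
\log N(\eps)=B_n(\eps)+o(\sqrt n),\qquad B_n(\eps)=nC+\sqrt n\,\sigma_\eps q_\eps .
\end{equation}
Here $q_\eps$ is the $\eps$-quantile of the standard normal law. The dispersion $\sigma_\eps^2$ is the variance of the information density, minimized over capacity-achieving inputs if $\eps<1/2$ and maximized over them otherwise. The product $\sigma_\eps q_\eps$ is continuous in $\eps$, and $N(\cdot)$ is monotone. Therefore $\log N(\eps_n)=B_n(\eps)+o(\sqrt n)$ whenever $\eps_n\to\eps$.

\begin{corollary}\label{cor:phases}
Fix a DMC, $\eps\in(0,1)$ and $c>0$, and write $B_n=B_n(\eps)$. Assume $\log M=O(n)$, $E=O(n)$ and $p\to0$. The conditions below are understood to hold for all large $n$.
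\begin{enumerate}[i.]
\item If $E\ge B_n+c\sqrt n$, then $\beta(\eps)\to1$.
\item If $B_n-\log K_*+c\sqrt n\le E\le B_n-c\sqrt n$, then
\[
\log\log\frac1{\beta(\eps)}=B_n-E+o(\sqrt n).
\]
\item If $E\le B_n-\log K_*-c\sqrt n$, then $\beta(\eps)=0$ for large $n$.
\end{enumerate}
In particular, $\beta(\eps)=\exp(-e^{n(C-R)+o(n)})$ when $C-\kappa<R<C$.
\end{corollary}

\begin{proof}
By (\ref{eq:pE}) and (\ref{eq:second}), $\log(pN(\eps_n))=B_n-E+o(\sqrt n)$ whenever $\eps_n\to\eps$. Part i follows from Theorem \ref{thm:avg} with $\delta=1/n$. Part iii and the lower bound in part ii follow from Theorem \ref{thm:ach}.

For the upper bound in part ii, use Theorem \ref{thm:frac} with $h$ a large constant multiple of $n$. Then $\eps'\to\eps$. Its hypothesis holds for large $n$, because
\[
\log K_*+E-19\log h\ge B_n+c\sqrt n-O(\log n)>\log N(\eps').
\]
Since $B_n-E\ge c\sqrt n$, the maximum in Theorem \ref{thm:frac} is eventually its second term. The logarithm of that term is $B_n-E+o(\sqrt n)$.
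\end{proof}

\section{Conclusions}

The average error of LED codes has the threshold $R=C$ on every channel. For finite input alphabets, at most exponential $M$ and $p\to0$, the maximal error has the threshold $R+\kappa=C$. Both depend on the channel only through its capacity. Between them, on a DMC, the best codes leave a positive but doubly exponentially small fraction of lists unserved, with second exponent $C-R$. We have not determined the maximal-error threshold in general when $p$ stays bounded away from zero, and we have not optimized the power of $h$ in Theorem \ref{thm:max}.

\appendix

This appendix proves the three auxiliary results used above. For real $r$, put $t_j(r)=m_j+r$ for $j=1,4$ and $t_j(r)=m_j-r$ for $j=2,3$. On the interval where all four are nonnegative, define
\[
I(r)=\sum_{j=1}^4\Big[t_j(r)\log\frac{t_j(r)}{m_j}-t_j(r)+m_j\Big].
\]
The function $I$ is convex, $I(0)=0$, and $I(d)=E$ when $d>0$. From $\log v\ge2(1-v^{-1/2})$ we get the first inequality in
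\begin{equation}\label{eq:hell}
\Big(\sqrt{t_j(r)}-\sqrt{m_j}\Big)^2\le t_j(r)\log\frac{t_j(r)}{m_j}-t_j(r)+m_j\le I(r).
\end{equation}
The second follows because all four summands are nonnegative. Choosing $j$ with $m_j=m$ and writing $D=1+\sqrt m$, we obtain
\begin{equation}\label{eq:dev}
|r|\le2\sqrt{mI(r)}+I(r)\le D\,(1+I(r)).
\end{equation}

\begin{prop}\label{prop:hyp}
Inequality (\ref{eq:pE}) holds with an absolute constant $c_0$.
\end{prop}

\begin{proof}
Below, $c_1,c_2,\ldots$ are positive absolute constants. When $m_1+r$ is a possible overlap, let $v(r)$ be its probability under a blind guess. Stirling's estimate $k!\asymp\sqrt{k+1}\,(k/e)^k$, valid for all $k\ge0$, gives
\[
v(r)=\frac{K!\,(M-K)!\,L!\,(M-L)!}{M!\,\prod_jt_j(r)!}
\asymp e^{-I(r)}\left(\frac{K(M-K)L(M-L)}{M\prod_j(t_j(r)+1)}\right)^{1/2}.
\]
Let $L_*=\min\{L,M-L\}$. One of the $m_j$ equals $m=K_*L_*/M$. The other three are at least $1/2$ and are of order $K_*$, $L_*$ and $M$. So if each $t_j(r)$ is replaced by $m_j$, the square root above is $\asymp1/D$. By (\ref{eq:hell}), $t_j(r)+1$ and $m_j+1$ are within a factor $2(1+I(r))$ of each other. Hence
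\begin{equation}\label{eq:local}
\frac{c_1}D(1+I(r))^{-2}e^{-I(r)}\le v(r)\le\frac{c_2}D(1+I(r))^2e^{-I(r)}.
\end{equation}

\emph{Upper Bound:} If $d\le0$, then $p\le1=e^{-E}$. Let $d>0$, and put $\Delta_k=I(d+k)-E$ for integers $0\le k\le\min\{K,L\}-T$. Convexity and (\ref{eq:dev}) give $\Delta_k\ge I(k)\ge\max\{0,k/D-1\}$. Therefore
\[
p\le\frac{c_2}D(1+E)^2e^{-E}\sum_k(1+\Delta_k)^2e^{-\Delta_k}
\le\frac{c_3}D(1+E)^2e^{-E}\sum_{k\ge0}e^{-k/(2D)}\le c_4(1+E)^2e^{-E}.
\]

\emph{Lower Bound:} If $d>0$, let $r_0=d$. Otherwise choose $r_0$ so that $m_1+r_0$ is an integer nearest to $m_1$; this integer is at least $T$. Each $m_j$ is positive and congruent to $\pm m_1$ modulo one. So in the second case $|r_0|\le\min\{m,1/2\}$ and $I(r_0)\le\sum_jr_0^2/m_j\le2$. In both cases $I_0=I(r_0)\le E+2$, and it suffices to show that $p\ge c_5(1+I_0)^{-3}e^{-I_0}$.

If $\sqrt m\le6(1+I_0)$, this follows from $p\ge v(r_0)$ and (\ref{eq:local}). Otherwise consider $r_0\le r\le r_0+\sqrt m/(1+I_0)$. By (\ref{eq:dev}), $|r|\le3\sqrt m(1+I_0)\le m/2$ on this interval, and so
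\[
|I'(r)|\le\sum_j\Big|\log\frac{t_j(r)}{m_j}\Big|\le\frac{8|r|}m\le\frac{24(1+I_0)}{\sqrt m}.
\]
Thus $I(r)\le I_0+24$ throughout. The interval contains at least $D/(2(1+I_0))$ points $r_0+k$ with $k$ an integer. Summing (\ref{eq:local}) over them completes the proof.
\end{proof}

The next result combines Feinstein's lemma with a minimax exchange of the kind used in \cite{saddle}.

\begin{prop}\label{prop:clip}
Let $(f,g)$ be an LED code with set of codewords $\Omega$, and let $A>0$ and $\eps'\in(0,1)$. There are a distribution $Q$ on $\binom{[M]}L$ and weights $0\le V(\ell|x)\le AQ(\ell)$, with $\sum_\ell V(\ell|x)\le1$ for each $x\in\Omega$, such that
\begin{equation}\label{eq:clip}
\lambda_\Lambda\ge\eps'-\frac{N(\eps')}A-V(\cB(\Lambda)|f(\Lambda))\qquad\text{for all }\Lambda .
\end{equation}
\end{prop}

\begin{proof}
Let $U(\ell|x)=\Pr\{g(Y^n)=\ell\mid X^n=x\}$ for $x\in\Omega$. This is a finite channel, and any classical code for $U$ yields one for $\mathcal W$ with the same error probabilities. Let $P$ be a distribution on $\Omega$ with output distribution $PU$. Feinstein's lemma \cite{fein}, \cite[Theorem 1]{ppv} provides a code for $U$ with maximal error at most $\eps'$ and at least
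\[
A\big(\eps'-\Pr\{U(\ell|x)\le A\,PU(\ell)\}\big)
\]
messages, where $(x,\ell)$ has law $P(x)U(\ell|x)$. It follows that
\[
\sum_xP(x)\sum_\ell\min\{U(\ell|x),AQ(\ell)\}\ge\eps'-\frac{N(\eps')}A
\]
for $Q=PU$. The left side is continuous, linear in $P$ and concave in $Q$. By the minimax theorem, a single $Q$ satisfies this inequality for all $P$, and in particular for all point masses. Put $V(\ell|x)=\min\{U(\ell|x),AQ(\ell)\}$. Then (\ref{eq:clip}) follows from $\lambda_\Lambda\ge\sum_{\ell\notin\cB(\Lambda)}V(\ell|f(\Lambda))$.
\end{proof}

\begin{prop}\label{prop:sparse}
Let $h,s,A>0$ and $0<\eta<1/2$, and let $\Omega$ be a nonempty set with $|\Omega|\le e^h$. Let $Q$ be a distribution on $\binom{[M]}L$, and let $0\le V(\ell|x)\le AQ(\ell)$ with $\sum_\ell V(\ell|x)\le1$ for each $x\in\Omega$. Put
\[
Z_\ell(\bu)=\prod_{i=1}^M\varphi_{\ell,i}(u_i),\qquad z_\ell=\frac{sZ_\ell^{1-2\eta}}{1+sZ_\ell^{1-2\eta}},
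\]
where each $\varphi_{\ell,i}$ is affine, nonconstant and positive on $[0,1]$. Suppose $\bu^0\in[0,1]^M$ satisfies $Z_\ell(\bu^0)\le1$ for all $\ell$. Then there is $\bu\in[0,1]^M$, with the same coordinate sum as $\bu^0$, such that
\begin{equation}\label{eq:sparse}
\sum_\ell V(\ell|x)z_\ell(\bu)\le s+2\eta\qquad\text{for all }x\in\Omega,
\end{equation}
and $\bu$ has at most $1/\eta+hAs/(4\eta^4)$ fractional coordinates.
\end{prop}

\begin{proof}
Put $\alpha=1-2\eta$, $\theta=h/\eta$ and $\Phi_x=\sum_\ell V(\ell|x)z_\ell$. Let $\bu$ minimize
\[
\Psi=\frac1\theta\log\sum_{x\in\Omega}e^{\theta\Phi_x}+\frac\eta s\sum_\ell Q(\ell)z_\ell
\]
over the compact set of vectors in $[0,1]^M$ with the prescribed sum. Since $z_\ell(\bu^0)\le s$,
\[
\Phi_x(\bu)\le\Psi(\bu)\le\Psi(\bu^0)\le s+2\eta,
\]
which is (\ref{eq:sparse}). Let $k$ be the number of fractional coordinates of $\bu$. We may assume $k\ge1$.

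\emph{Second Derivative:} Let $\bxi\in\mathbb R^k$ be a direction supported on the fractional coordinates. For each such coordinate put $a_{\ell,i}=\varphi_{\ell,i}'(u_i)/\varphi_{\ell,i}(u_i)\ne0$, and let $\zeta_\ell=\alpha z_\ell(1-z_\ell)\in(0,1/4]$, evaluated at $\bu$. The derivatives along $\bxi$ are
\[
\partial_{\bxi}z_\ell=\zeta_\ell\,(\ba_\ell\cdot\bxi),\qquad
\partial^2_{\bxi}z_\ell=\zeta_\ell\Big[\alpha(1-2z_\ell)(\ba_\ell\cdot\bxi)^2-\sum_ia_{\ell,i}^2\xi_i^2\Big].
\]
Let $\pi$ be the distribution on $\Omega$ proportional to $e^{\theta\Phi_x(\bu)}$, and define
\[
\omega_\ell=\sum_x\pi_xV(\ell|x)+\frac\eta sQ(\ell),\qquad
\Gamma(\bxi)=\sum_\ell\omega_\ell\zeta_\ell(\ba_\ell\cdot\bxi)^2,\qquad
\|\bxi\|^2=\sum_\ell\omega_\ell\zeta_\ell\sum_ia_{\ell,i}^2\xi_i^2 .
\]
The chain rule gives
\[
\partial^2_{\bxi}\Psi=\sum_\ell\omega_\ell\,\partial^2_{\bxi}z_\ell+\theta\sum_x\pi_x(\partial_{\bxi}\Phi_x)^2-\theta\Big(\sum_x\pi_x\,\partial_{\bxi}\Phi_x\Big)^2 .
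\]
If $\sum_i\xi_i=0$, small steps along both $\bxi$ and $-\bxi$ are admissible, so $\partial^2_{\bxi}\Psi\ge0$ by minimality. Using $1-2z_\ell\le1$, we get for all such $\bxi$
\begin{equation}\label{eq:hess}
\|\bxi\|^2-\alpha\,\Gamma(\bxi)\le\theta\sum_x\pi_x(\partial_{\bxi}\Phi_x)^2 .
\end{equation}

\emph{Choice of a Subspace:} The form $\|\cdot\|^2$ is positive definite, and we use it as the Euclidean structure on $\mathbb R^k$. It is the diagonal part of $\Gamma$, so relative to it $\Gamma$ has $k$ nonnegative eigenvalues with sum $k$. At most $(1-\eta)k$ of them exceed $1/(1-\eta)$. Intersect the span of the remaining eigenvectors with the hyperplane $\sum_i\xi_i=0$. This gives a subspace $\mathcal H$ with $\dim\mathcal H\ge\eta k-1$ on which $\Gamma(\bxi)\le\|\bxi\|^2/(1-\eta)$. By (\ref{eq:hess}),
\begin{equation}\label{eq:onH}
\frac\eta{1-\eta}\|\bxi\|^2\le\theta\sum_x\pi_x(\partial_{\bxi}\Phi_x)^2\qquad\text{for }\bxi\in\mathcal H .
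\end{equation}

\emph{Dimension Count:} We have $V(\ell|x)\le AQ(\ell)\le(As/\eta)\,\omega_\ell$. So for $\bxi\in\mathcal H$ the Cauchy--Schwarz inequality gives
\[
(\partial_{\bxi}\Phi_x)^2\le\Big(\sum_\ell V(\ell|x)\zeta_\ell\Big)\Big(\sum_\ell V(\ell|x)\zeta_\ell(\ba_\ell\cdot\bxi)^2\Big)
\le\frac{As}{4\eta}\Gamma(\bxi)\le\frac{As}{4\eta(1-\eta)}\|\bxi\|^2 .
\]
Thus each linear functional $\bxi\mapsto\partial_{\bxi}\Phi_x$ has squared norm at most $As/(4\eta(1-\eta))$ on $\mathcal H$. That squared norm equals the sum of its squared values on an orthonormal basis of $\mathcal H$. Summing (\ref{eq:onH}) over such a basis, we obtain
\[
\frac\eta{1-\eta}\dim\mathcal H\le\frac{\theta As}{4\eta(1-\eta)} .
\]
Hence $\eta k-1\le\theta As/(4\eta^2)=hAs/(4\eta^3)$, which is the stated bound on $k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{elias}
P. Elias, ``List decoding for noisy channels.'' Technical Report 335, Research Laboratory of Electronics, MIT (1957).

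\bibitem{tan}
V. Y. F. Tan and P. Moulin, ``Fixed error asymptotics for erasure and list decoding.'' arXiv:1402.4881 (2014).

\bibitem{somekh}
A. Somekh-Baruch, ``Ratio list decoding.'' arXiv:1810.08161 (2018).

\bibitem{ke}
M. A. Ko\c{c}ak and E. Erkip, ``Communicating lists over a noisy channel.'' arXiv:1410.3013 (2014).

\bibitem{kv}
V. Kostina and S. Verd\'u, ``Lossy joint source-channel coding in the finite blocklength regime.'' \emph{IEEE Transactions on Information Theory} 59.5 (2013). arXiv:1209.1317.

\bibitem{ef}
N. Elkayam and M. Feder, ``One-shot information theory via the pairwise error probability: Lossy, joint source-channel, erasure, and multiuser coding.'' arXiv:2608.15169 (2026).

\bibitem{sid}
A. Sidorenko, ``On the asymptotic of lottery numbers.'' arXiv:2311.07406 (2023).

\bibitem{lm}
S. Lovett and R. Meka, ``Constructive discrepancy minimization by walking on the edges.'' \emph{SIAM Journal on Computing} 44.5 (2015).

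\bibitem{bansal}
N. Bansal, ``On a generalization of iterated and randomized rounding.'' arXiv:1811.01597 (2018).

\bibitem{pv}
L. Pesenti and A. Vladu, ``Discrepancy minimization via regularization.'' arXiv:2211.05509 (2022).

\bibitem{ahl}
R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels.'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 44 (1978).

\bibitem{newman}
I. Newman, ``Private vs.\ common random bits in communication complexity.'' \emph{Information Processing Letters} 39.2 (1991).

\bibitem{strassen}
V. Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie.'' \emph{Transactions of the Third Prague Conference on Information Theory} (1962).

\bibitem{hayashi}
M. Hayashi, ``Information spectrum approach to second-order coding rate in channel coding.'' \emph{IEEE Transactions on Information Theory} 55.11 (2009).

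\bibitem{ppv}
Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime.'' \emph{IEEE Transactions on Information Theory} 56.5 (2010).

\bibitem{saddle}
Y. Polyanskiy, ``Saddle point in the minimax converse for channel coding.'' \emph{IEEE Transactions on Information Theory} 59.5 (2013).

\bibitem{fein}
A. Feinstein, ``A new basic theorem of information theory.'' \emph{Transactions of the IRE Professional Group on Information Theory} 4.4 (1954).

\end{thebibliography}
\end{document}
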